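# THE CONVERGENCE OF THE ACT ALGORITHM: A SECOND ORDER RATE AND SHARP ASYMPTOTICS AT THE NYQUIST GAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ACT algorithm of Feichtinger, Gröchenig and Strohmer recovers a trigonometric polynomial of degree $M$ from irregular samples. If the maximal gap $\delta$ satisfies $\rho=2\delta M<1$, their theorem bounds the weighted relative error after $n$ steps by $2\rho^n$. For the same algorithm, weights and hypothesis we replace $\rho$ by an explicit factor $q(\rho)\le\rho^2$. We also bound the worst-case error from below, the worst case being taken over all degrees, sampling sets and signals. The two estimates show that the order $\rho^2$ is optimal as $\rho\to0$, and that the worst-case number of steps for accuracy $\varepsilon$ is asymptotic to $\operatorname{arcosh}(1/\varepsilon)/(\pi(1-\rho))$ as $\rho\to1$. In this limit no other choice of weights has an asymptotically smaller worst-case condition number. The main tool is a sharp inequality of large sieve type: for $\rho\le1$ the upper frame bound of the adaptive weights is at most $2$.

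## 1 Introduction

Band-limited signals often have to be recovered from samples that are not equally spaced. A standard method is the ACT algorithm of Feichtinger, Gröchenig and Strohmer [7]. It weights each sample by the length of its Voronoi cell and applies conjugate gradients to the resulting Toeplitz system. The weights are explicit, each step costs a few FFTs, and the rate of convergence can be estimated from the maximal gap alone.

That estimate rests on frame bounds of Gröchenig [10, 11]. Related bounds are now available in several variables and for derivative samples [1, 2]. In one variable the best constants known to us are due to Gagnaire [8]. These results leave open how fast the algorithm really converges. They also leave open whether the adaptive weights are optimal, which was suggested on numerical grounds in [7, Section 4, Remark 3].

In this paper we improve the guaranteed rate for every maximal gap below the Nyquist gap. We answer both questions, in the worst-case sense, as the Nyquist gap is approached.

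**The Problem**

Let $\mathcal P_M$, $M\ge1$, be the space of polynomials $p(t)=\sum_{|k|\le M}a_ke^{2\pi ikt}$ with the norm of $L^2(0,1)$. Given $0\le t_1<\dots<t_r<1$, put $t_0=t_r-1$, $t_{r+1}=t_1+1$, and

$$\delta=\max_j(t_{j+1}-t_j),\qquad w_j=\frac{t_{j+1}-t_{j-1}}2,\qquad \gamma_k=\sum_{j=1}^rw_je^{-2\pi ikt_j}.$$

The Toeplitz matrix $T_w=(\gamma_{l-k})_{|l|,|k|\le M}$ satisfies

$$\langle T_w\mathbf a,\mathbf a\rangle=\|p\|_w^2:=\sum_{j=1}^rw_j|p(t_j)|^2 .$$

ACT applies conjugate gradients, started at zero, to $T_w\mathbf a=\mathbf b$, where $b_k=\sum_jw_jp(t_j)e^{-2\pi ikt_j}$. Let $p_n$ be the polynomial obtained after $n$ steps in exact arithmetic. If $2\delta M\le\rho<1$, Theorem 1 of [7] states that

$$\|p-p_n\|_w\le2\rho^n\|p\|_w . \tag{1}$$

It is derived from the frame bounds $(1\pm\rho)^2$. Gagnaire's bounds, stated on the real line in [8, Corollary 3.9], are

$$\Big(\sqrt{1-(1-\tfrac{\pi^2}{12})\rho^2}-\tfrac{\pi\rho}{2\sqrt3}\Big)^2\quad\text{and}\quad\Big(1+\tfrac{\pi\rho}{2\sqrt3}\Big)^2. \tag{2}$$

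We shall prove the frame bounds

$$A(\rho)=\frac{\pi\sqrt\rho\,(1-\rho^2)}{\tan\frac{\pi\sqrt\rho}2+\tanh\frac{\pi\sqrt\rho}2},\qquad B(\rho)=\min\Big\{2,\ 1+\frac74\rho^2\Big\}. \tag{3}$$

For small $\rho$ they give a convergence factor of order $\rho^2$, whereas the earlier bounds give order $\rho$. As $\rho\to1$, each of the three estimates of the condition number behaves like a constant times $(1-\rho)^{-2}$. The constant is $4$ in [7] and about $2.99$ for (2). For (3) it is $4/\pi^2\approx0.405$, and this value is best possible.

Sections 2–4 establish (3), and Section 5 combines them into the convergence theorem. Section 6 constructs sampling sets on which ACT is nearly as slow as the theorem allows.

## 2 Reduction to a Single Gap and the Lower Frame Bound

Assume $2\delta M\le\rho\le1$. Put $\tau=2\pi Mt/\rho$ and $f(\tau)=p(t)$. Then $f$ has period $P=2\pi M/\rho$ and is a finite combination of exponentials $e^{i\xi\tau}$ with $|\xi|\le\rho$. In the variable $\tau$ all gaps have length at most $\pi$. For an interval $I=[\alpha,\beta]$ write

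$$\mathcal T_I(f)=\frac{\beta-\alpha}2\big(|f(\alpha)|^2+|f(\beta)|^2\big).$$

With $I$ running through the gaps of one period, we have

$$\|p\|_w^2=\frac1P\sum_I\mathcal T_I(f),\qquad\|p\|_2^2=\frac1P\sum_I\int_I|f|^2 . \tag{4}$$

Each frame bound will follow from an inequality on one gap, summation over the gaps, and Parseval's identity.

**Proposition 1** *If $2\delta M\le\rho<1$, then $\|p\|_w^2\ge A(\rho)\|p\|_2^2$ for all $p\in\mathcal P_M$. Moreover $A(\rho)\ge(1-\rho^2)^2$.*

**Proof.** Translate a gap to $I=[0,d]$, $d\le\pi$, and use the orthonormal basis $e_k=\sqrt{2/d}\,\sin(k\pi\tau/d)$, $k\ge1$. Two integrations by parts give

$$\langle f,e_k\rangle=\frac{\sqrt{2d}}{k\pi}\big(f(0)-(-1)^kf(d)\big)-\frac{d^2}{k^2\pi^2}\langle f'',e_k\rangle .$$

The inequality $|u+v|^2\le|u|^2/(1-\eta)+|v|^2/\eta$ with $\eta=\rho^2/k^4$ yields

$$|\langle f,e_k\rangle|^2\le\frac{2d}{\pi^2}\,\frac{k^2}{k^4-\rho^2}\,|f(0)-(-1)^kf(d)|^2+\rho^{-2}|\langle f'',e_k\rangle|^2 .$$

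The numbers $k^2/(k^4-\rho^2)$ decrease, so their sum over even $k$ is at most their sum over odd $k$. Summing over $k$ and using the parallelogram identity, we obtain

$$\int_I|f|^2\le S\,\mathcal T_I(f)+\rho^{-2}\int_I|f''|^2,\qquad S=\frac8{\pi^2}\sum_{k\ge1\text{ odd}}\frac{k^2}{k^4-\rho^2}.$$

Since $\int_0^P|f''|^2\le\rho^4\int_0^P|f|^2$, (4) gives $(1-\rho^2)\|p\|_2^2\le S\|p\|_w^2$. Now apply the expansion

$$\frac\pi2\tan\frac{\pi y}2=\sum_{k\ge1\text{ odd}}\frac{2y}{k^2-y^2} \tag{5}$$

at $y=\sqrt\rho$ and at $y=i\sqrt\rho$. It shows that $(1-\rho^2)/S=A(\rho)$. Finally, $k^4-\rho^2\ge k^4(1-\rho^2)$ implies $S\le(1-\rho^2)^{-1}$. ■

**Remark:** The use of $f''$ is borrowed from the piecewise linear method (see [6]), a different iteration with convergence factor $\rho^2$. The error estimate for piecewise linear interpolation already implies the weaker frame bound $(1-\rho^2)^2$. Treating the modes separately gains the factor $\pi^2/8$ that is needed for sharpness as $\rho\to1$.

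## 3 An Upper Frame Bound for Oversampled Signals

For the upper bounds we center each gap at the origin. The quadratic forms that occur then split into the contributions of the even and odd parts of $f$. It is therefore enough to consider even and odd functions separately.

**Proposition 2** *If $2\delta M\le\rho\le1$, then $\|p\|_w^2\le(1+\frac74\rho^2)\|p\|_2^2$ for all $p\in\mathcal P_M$.*

**Proof.** Let $I=[-a,a]$, so that $a^2\le\pi^2/4<5/2$. We claim that

$$\mathcal T_I(f)\le Q_I(f):=\int_I\Big(|f|^2+\frac74|f'|^2+\frac7{4\rho^2}|f''+\rho^2f|^2\Big).$$

For even or odd $f$ the left side is $2a|f(a)|^2$.

If $f$ is odd, put $\chi=\frac12(1+\tau^2/a^2)$. Then $2f(a)=\int_I(\chi'f+\chi f')$, and the Cauchy–Schwarz inequality gives

$$4|f(a)|^2\le\Big(\frac2{3a}+\frac{8a}{15}\Big)Q_I(f)\le\frac2a\,Q_I(f).$$

If $f$ is even, put $K=\frac12(a^2-\tau^2)$. Then

$$2af(a)=\int_I(1-\rho^2K)f+\int_IK(f''+\rho^2f).$$

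Since $0\le K\le5/4$, we have $K(\rho^2+\frac47)\le2$, and hence $(1-\rho^2K)^2+\frac47\rho^2K^2\le1$. Cauchy–Schwarz gives $4a^2|f(a)|^2\le2a\,Q_I(f)$. This proves the claim.

Sum over the gaps. By Parseval's identity the frequency $\xi$ is weighted by $1+\frac74\big(\xi^2+(\rho^2-\xi^2)^2/\rho^2\big)$, which is at most $1+\frac74\rho^2$ for $|\xi|\le\rho$. ■

## 4 The Sharp Upper Frame Bound at the Nyquist Gap

**Proposition 3** *If $\delta\le\frac1{2M}$, then $\|p\|_w^2\le2\|p\|_2^2$ for all $p\in\mathcal P_M$.*

Equality holds for $t_j=(j-1)/(2M)$ and $p(t)=\cos2\pi Mt$. No separation of the points is assumed. Under the same hypothesis, the large sieve of Donoho and Logan [5] gives the constant $4$ (see [8, Section 3]), and (2) gives about $3.64$.

For the proof we replace the derivatives in $Q_I$ by Fourier multipliers whose squares add up to at most $2$. Throughout this section $x=\xi^2\in[0,1]$, $z=1-x$, and $\sum_k$ runs over the **odd integers $k\ge3$**. Define

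$$R(x)=\sum_k\frac2{k^2-x},\qquad U=1+\frac z2R,\qquad V=2U-1,\qquad W=V+2xV'(x).$$

By (5),

$$\frac\pi2\tan\frac{\pi\xi}2=\frac{2\xi U}z,\qquad\text{so that}\qquad \xi V=\frac\pi2(1-\xi^2)\tan\frac{\pi\xi}2-\xi . \tag{6}$$

The function $W$ is the derivative of $\xi V$ with respect to $\xi$. Differentiating the second formula and inserting the first, we find

$$W=\frac{\pi^2}4z-1+2xUR . \tag{7}$$

Our multipliers are

$$m_{-1}=\xi V,\qquad m_0=1,\qquad m_1=\frac{\sqrt3}\pi W,\qquad m_j=2^{1-j}z^j\quad(j\ge2).$$

They act by $m_j(D)e^{i\xi\tau}=m_j(\xi)e^{i\xi\tau}$. The first is odd in $\xi$, and the others are even. The choice of $m_{-1}$ comes from Vaaler's function $J$ in the theory of extremal majorants [12]; indeed $m_{-1}(\xi)=2\hat J(\frac{1-\xi}2)-1$.

Put $\beta_j=\sum_k(k^2-1)^{-j}$. Then

$$\beta_1=\frac14,\qquad\beta_2=\frac{\pi^2}{48}-\frac3{16}\in(0.018,\,0.0182),\qquad\beta_{j+1}\le\frac{\beta_j}8 .$$

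From $V=1+2\sum_{j\ge1}(-1)^{j-1}\beta_jz^j$ we obtain

$$W=\sum_{j\ge1}(-1)^{j-1}\omega_jz^j,\qquad\omega_j=(4j+2)\beta_j+(4j+4)\beta_{j+1}. \tag{8}$$

The $\omega_j$ decrease, $\omega_1=\pi^2/6$, and $\omega_2-\omega_3\ge10\beta_2-4\beta_3\ge9.5\,\beta_2>0.17$.

**Lemma 1** *For $|\xi|\le1$ we have $\sum_{j\ge-1}m_j(\xi)^2\le2$.*

**Proof.** The series (8) alternates, so $0\le W\le\frac{\pi^2}6z-0.17z^2$. Hence

$$m_1^2\le\frac{\pi^2}{12}z^2-0.17z^3+0.009z^4\le\frac{\pi^2}{12}z^2-0.16z^3 .$$

Next, $V=1+\frac z2-z^2\nu$, where

$$\nu=\sum_k\frac2{(k^2-1)(k^2-1+z)}\in\big[\,2\beta_2(1-\tfrac z8),\ 2\beta_2\,\big].$$

Thus $\nu(2+z-z^2\nu)\ge2\beta_2(1-\frac z8)(2+\frac z2)\ge4\beta_2$, and

$$m_{-1}^2\le(1-z)\Big((1+\tfrac z2)^2-4\beta_2z^2\Big)=1-\frac{\pi^2}{12}z^2-\Big(1-\frac{\pi^2}{12}\Big)z^3 .$$

Since $1-\pi^2/12>0.177$, we get $m_{-1}^2+m_1^2\le1-z^3/3$. The remaining terms satisfy $m_0^2=1$ and $\sum_{j\ge2}m_j^2\le z^4/3$. ■

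For a real power series $F=\sum_{j\ge0}F_jz^j$ put $[F]=\sum_j|F_j|2^j$. This norm is submultiplicative. For $0\le s\le1$ and $k\ge3$ we have

$$[x]=3,\qquad\Big[\frac1{k^2-sx}\Big]=\frac1{k^2-3s}\le\frac4{3(k^2-1)},\qquad[U]\le\frac53 . \tag{9}$$

**Lemma 2** *If $[F]<\infty$, then $F=\sum_{j\ge0}F^{(j)}m_j$ for $0\le z\le1$, where*

$$F^{(0)}=F_0,\qquad F^{(1)}=\frac{2\sqrt3}\pi F_1,\qquad\sum_{j\ge2}|F^{(j)}|^2\le\frac{[F]^2}4 .$$

**Proof.** By (8),

$$\sum_{j\ge2}\omega_j2^j\le\beta_2\sum_{j\ge2}(4.5j+2.5)\,8^{2-j}2^j\le70\beta_2<\frac{\pi^2}6 .$$

So $[\frac6{\pi^2}W-z]\le1$. The series $\tilde F=F-F_0-\frac6{\pi^2}F_1W$ therefore has no constant or linear term, and $[\tilde F]\le[F]$. Take $F^{(j)}=2^{j-1}\tilde F_j$ for $j\ge2$. ■

**Lemma 3** *Let $f$ be a finite combination of exponentials $e^{i\xi\tau}$ with $|\xi|\le1$. For every interval $I$ of length at most $\pi$,*

$$\mathcal T_I(f)\le\sum_{j\ge-1}\int_I|m_j(D)f|^2 . \tag{10}$$

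**Proof.** Let $I=[-\frac{\pi u}2,\frac{\pi u}2]$ with $0<u\le1$. Put

$$s=u^2,\qquad\theta=1-s,\qquad\sigma=\tau/u,\qquad y=u\xi,$$

so that $y^2=sx$. Write $(g,\chi)=\frac2\pi\int_{-\pi/2}^{\pi/2}g\chi\,d\sigma$ and $\|g\|_*^2=(g,\bar g)$. Every multiplier is even or odd, so we may assume that $f$ is even or odd. Then (10) reads

$$2\,|f(\pi u/2)|^2\le\sum_j\|m_j(D)f\|_*^2 .$$

Note that $m_{-1}(D)$ maps $\sin\xi\tau$ to $-im_{-1}(\xi)\cos\xi\tau$, and $\cos\xi\tau$ to $im_{-1}(\xi)\sin\xi\tau$. By linearity and Cauchy–Schwarz, the odd case follows if there are functions $\chi_j$, independent of $\xi$, such that $\sum_j\|\chi_j\|_*^2\le\frac12$ and

$$\sin\frac{\pi y}2=m_{-1}(\xi)\,(\cos y\sigma,\chi_{-1})+\sum_{j\ge0}m_j(\xi)\,(\sin y\sigma,\chi_j)\qquad(0\le\xi\le1). \tag{11}$$

The even case requires the same with sine and cosine interchanged.

Let $C(y)=\frac4\pi\cos(\frac{\pi y}2)/(1-y^2)$, with $C(1)=1$. Direct integration and (6) give

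$$(\cos y\sigma,\cos\sigma)=C,\qquad(\sin y\sigma,\sin\sigma)=yC,\qquad\sin\frac{\pi y}2=yC\,U(y^2). \tag{12}$$

By (5), $C'=-yR(y^2)C$. We differentiate the first two formulas in (12) with respect to $y$, and use the third, to get

$$(\sin y\sigma,\sigma\cos\sigma)=yR(y^2)C,\quad(\cos y\sigma,\sigma\sin\sigma)=\big(1-y^2R(y^2)\big)C,\quad(\cos y\sigma,1)=\tfrac4\pi U(y^2)C. \tag{13}$$

*The odd case.* Take $\chi_{-1}=\alpha_{-1}\cos\sigma$ and $\chi_j=\alpha_j\sin\sigma$ for $j\ge0$. By (12) it suffices to find real numbers $\alpha_j$ with

$$U(sx)=\frac{\alpha_{-1}}uV+\sum_{j\ge0}\alpha_jm_j,\qquad\sum_{j\ge-1}\alpha_j^2\le\frac12 .$$

Expanding each term of $U=1+\sum_k\big(1-\frac{k^2-1}{k^2-x}\big)$ gives the exact formula

$$U(sx)=U(x)-\theta xU'(x)-\theta^2G(x),\qquad G(x)=x^2\sum_k\frac{k^2-1}{(k^2-x)^2(k^2-sx)} .$$

Since $U=\frac12(1+V)$ and $xU'=\frac14(W-V)$, this says

$$U(sx)=\frac12+\Big(\frac12+\frac\theta4\Big)V-\frac\theta4W-\theta^2G .$$

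By Lemma 2 we may therefore choose

$$\alpha_{-1}=u\Big(\frac12+\frac\theta4\Big),\quad\alpha_0=\frac12-\theta^2G^{(0)},\quad\alpha_1=-\frac{\pi\theta}{4\sqrt3}-\theta^2G^{(1)},\quad\alpha_j=-\theta^2G^{(j)}\ \ (j\ge2).$$

By (9), $[G]\le9(\frac43)^3\beta_2<0.4$. The function $G$ increases with $x$, so $-0.23\le G^{(1)}\le0$. Also

$$G^{(0)}=\sum_k\frac1{(k^2-1)(k^2-1+\theta)}\in\big[\,\beta_2(1-\tfrac\theta8),\ \beta_2\,\big].$$

Consequently

$$\alpha_{-1}^2=\frac14-\frac{3\theta^2}{16}-\frac{\theta^3}{16},\qquad\alpha_0^2\le\frac14-\beta_2\theta^2+0.003\,\theta^3,$$

$$\alpha_1^2\le\frac{\pi^2\theta^2}{48}=\Big(\frac3{16}+\beta_2\Big)\theta^2,\qquad\sum_{j\ge2}\alpha_j^2\le0.04\,\theta^4 .$$

The terms in $\theta^2$ cancel, and $0.043<\frac1{16}$. Hence $\sum\alpha_j^2\le\frac12$.

*The even case.* We represent $\pi\cos\frac{\pi y}2=\frac{\pi^2}4(1-sx)\,C$, so the squared norms may now add up to $\pi^2/2$. From (7), the definition of $U$, and $R(0)=\frac{\pi^2}4-2$, we get

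$$\frac{\pi^2}4(1-sx)=2\theta U(sx)+s\big(1-sxR(sx)\big)-sxV(x)R(sx)+sW(x)-s\theta H(x), \tag{14}$$

where $s\theta H=\theta\big(R(sx)-R(0)\big)+2sxU(x)\big(R(x)-R(sx)\big)$. Explicitly,

$$H(x)=\sum_k\frac{2x}{k^2(k^2-sx)}+U(x)\sum_k\frac{4x^2}{(k^2-x)(k^2-sx)} .$$

By (12)–(14) and Lemma 2, the required representation holds with

$$\chi_{-1}=-u\sigma\cos\sigma,\qquad\chi_0=\frac{\pi\theta}2+s\sigma\sin\sigma-s\theta H^{(0)}\cos\sigma,$$

$$\chi_1=\Big(\frac{\pi s}{\sqrt3}-s\theta H^{(1)}\Big)\cos\sigma,\qquad\chi_j=-s\theta H^{(j)}\cos\sigma\quad(j\ge2).$$

We have $\|\sigma\sin\sigma\|_*^2=\frac{\pi^2}{12}+\frac12$, $\|\sigma\cos\sigma\|_*^2=\frac{\pi^2}{12}-\frac12$ and $(1,\sigma\sin\sigma)=\frac4\pi$. Without the terms containing $H$, the sum of the squared norms is therefore

$$\frac{\pi^2}2(s^2+\theta^2)+\Big(\frac72+\frac{\pi^2}{12}\Big)s\theta=\frac{\pi^2}2-\Big(\frac{11\pi^2}{12}-\frac72\Big)s\theta\le\frac{\pi^2}2-5.5\,s\theta .$$

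By (9), $[H]\le(6+60)\frac{16}9\beta_2<2.2$. The terms containing $H$ contribute as follows.

- The mixed term in $\|\chi_0\|_*^2$ is nonpositive, because $H^{(0)}\ge0$.
- The mixed term in $\|\chi_1\|_*^2$ is at most $4s^2\theta|H_1|\le4.4\,s^2\theta$.
- The squares add up to $s^2\theta^2\sum_{j\ge0}|H^{(j)}|^2\le\frac54[H]^2s^2\theta^2\le6.05\,s^2\theta^2$.

Since $4.4s+6.05s(1-s)<5$ on $[0,1]$, the total is at most $\pi^2/2$. ■

**Proof of Proposition 3.** Use the scaling of Section 2 with $\rho=1$, and sum (10) over the gaps. By (4), Parseval's identity and Lemma 1,

$$\|p\|_w^2\le\sum_{|l|\le M}|a_l|^2\sum_{j\ge-1}m_j(l/M)^2\le2\|p\|_2^2 .\qquad■$$

## 5 The Rate of Convergence of the ACT Algorithm

We use the classical estimate for conjugate gradients [9, Section 3.1]. Let $T$ be Hermitian with spectrum in $[A,B]$, $A>0$. After $n$ steps the error equals $\Pi(T)$ applied to the initial error, for some polynomial $\Pi$ of degree at most $n$ with $\Pi(0)=1$. Its $T$-norm is at most $2q^n/(1+q^{2n})$ times that of the initial error, where $q=(\sqrt B-\sqrt A)/(\sqrt B+\sqrt A)$.

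**Theorem 1** *Suppose that $2\delta M\le\rho<1$. Let $A(\rho)$ and $B(\rho)$ be given by (3), and put*

$$q=q(\rho)=\frac{\sqrt{B(\rho)}-\sqrt{A(\rho)}}{\sqrt{B(\rho)}+\sqrt{A(\rho)}} .$$

*Then the spectrum of $T_w$ lies in $[A(\rho),B(\rho)]$. For every $p\in\mathcal P_M$ the ACT iterates satisfy*

$$\|p-p_n\|_w\le\frac{2q^n}{1+q^{2n}}\,\|p\|_w\le2\rho^{2n}\,\|p\|_w . \tag{15}$$

*As $\rho\to1$, we have $A(\rho)\sim\frac{\pi^2}2(1-\rho)^2$ and $1-q(\rho)\sim\pi(1-\rho)$.*

**Proof.** Propositions 1–3 give the inclusion of the spectrum, and hence the first inequality in (15). Since $A(\rho)\ge(1-\rho^2)^2$ and $B(\rho)\le(1+\rho^2)^2$, we have $q\le\rho^2$. As $\rho\to1$, we have $\tan\frac{\pi\sqrt\rho}2\sim\frac4{\pi(1-\rho)}$, while $B(\rho)=2$. This gives the asymptotic formulas. ■

**Further Discussion**:

1. The right side of (15) reaches any accuracy in half as many steps as the right side of (1). Close to the Nyquist gap, the first bound in (15) saves a factor of about $\pi$.

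2. Suppose the samples carry errors of modulus at most $\varepsilon$. Since $\sum w_j=1$, the weighted least squares solution differs from $p$ by at most $\varepsilon/\sqrt{A(\rho)}$ in $L^2$.

3. The inequalities on a single gap do not use periodicity, and they remain valid for Fourier integrals. Hence (3) also gives frame bounds on the real line, for $f\in L^2(\mathbb R)$ with angular frequencies in $[-\Omega,\Omega]$ and gaps at most $\pi\rho/\Omega$. This is the setting of [8, 10].

## 6 Optimality of the Estimates

A large condition number does not by itself force conjugate gradients to be slow, since the eigenvalues may cluster. We therefore bound the error itself from below.

For $0<\rho<1$ let $E_n(\rho)$ be the supremum of $\|p-p_n\|_w/\|p\|_w$ over all $M$, all sampling sets with $2\delta M\le\rho$, and all nonzero $p\in\mathcal P_M$. Put

$$c_*=\frac{1-\pi\rho\cot\pi\rho}\pi\ \max_{k\in\mathbb N,\ 1\le k\le1/\rho}\sin k\pi\rho,\qquad q_*=\frac{c_*}{1+\sqrt{1-c_*^2}} .$$

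For $\rho\le\frac12$ we have $0<c_*\le1/\pi$. For $\rho\ge\frac12$ we have $c_*=\frac1\pi\sin\pi\rho-\rho\cos\pi\rho\in(0,1)$.

**Lemma 4** *Let $\lambda_0,\dots,\lambda_n\in[1-c_*,1+c_*]$ and $\eta>0$. There are a degree $M$ and a sampling set with $2\delta M\le\rho$ such that $T_w$ has an eigenvalue within $5\eta$ of each $\lambda_i$.*

**Proof.** Let $k$ attain the maximum in the definition of $c_*$. For $0<d<\pi\rho$, partition $[0,\pi]$ by the points $0,d,\dots,kd$, followed by a fine subdivision of $[kd,\pi]$. Let $\gamma$ be $1/\pi$ times the trapezoidal sum of $e^{-2i\tau}$ for this partition.

The integral of $e^{-2i\tau}$ over $[0,\pi]$ vanishes. A gap of length $d$ with midpoint $\tau_0$ contributes the quadrature error $(d\cos d-\sin d)e^{-2i\tau_0}$. As the subdivision is refined, therefore,

$$|\gamma|\to\frac1\pi(1-d\cot d)\sin kd .$$

The right side is continuous in $d$ and has the limits $0$ and $c_*$ at the ends of $(0,\pi\rho)$. So for each $i$ there is a partition of mesh less than $\pi\rho$ whose value $\gamma^{(i)}$ satisfies $\big||\gamma^{(i)}|-|\lambda_i-1|\big|\le\eta$.

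Let $J_i=[\frac i{n+1},\frac{i+1}{n+1}]$. Choose $L$ and $g_i\in\mathcal P_L$ with $\|g_i\|_2=1$ and $|g_i|\le\eta$ outside the interior of $J_i$. Normalized translates of a Fejér kernel will do. Let $N>L$ be a multiple of $n+1$, and put $M=N+L$.

Let $X_i$ be the sampling set obtained by scaling the $i$-th partition to length $1/(2N)$ and repeating it periodically. Let $X$ be the set that agrees with $X_i$ on $J_i$ for each $i$. For large $N$ all these sets satisfy $2\delta M\le\rho$, because $M/N\to1$.

Let $T^{(i)}$ be the matrix of $X_i$. By periodicity, and since $2M<4N$, its only possibly nonzero diagonals are $\gamma_0=1$, $\gamma_{2N}=\gamma^{(i)}$ and $\gamma_{-2N}=\overline{\gamma^{(i)}}$. Consider

$$p^{(i)}(t)=\frac1{\sqrt2}\,g_i(t)\big(e^{-2\pi iNt}+\zeta e^{2\pi iNt}\big),\qquad|\zeta|=1,\quad\overline{\gamma^{(i)}}\,\zeta=\pm|\gamma^{(i)}| .$$

Its coefficient vector $\mathbf a^{(i)}$ is a unit eigenvector of $T^{(i)}$ with eigenvalue $1\pm|\gamma^{(i)}|$. Choose the sign so that this eigenvalue is within $\eta$ of $\lambda_i$.

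Now let $T_w$ be the matrix of $X$, and let $v\in\mathcal P_M$ have coefficient vector $\mathbf v$. The number $\langle(T_w-T^{(i)})\mathbf a^{(i)},\mathbf v\rangle$ is the difference of two trapezoidal sums of $p^{(i)}\bar v$ over the closure of the complement of $J_i$. There $|p^{(i)}|\le\sqrt2\,\eta$. By Cauchy–Schwarz and Proposition 3, each sum has modulus at most $2\eta\|v\|_2$. Hence $\|(T_w-T^{(i)})\mathbf a^{(i)}\|\le4\eta$. Since $T_w$ is Hermitian, the assertion follows. ■

**Theorem 2** *For $0<\rho<1$ and $n\ge1$,*

$$\frac{2q_*^n}{1+q_*^{2n}}\le E_n(\rho)\le\frac{2q^n}{1+q^{2n}} . \tag{16}$$

**Proof.** The upper bound is Theorem 1. For the lower bound we combine Lemma 4 with the usual extremal argument for conjugate gradients (cf. [9]).

Take $\lambda_i=1-c_*\cos(i\pi/n)$, $0\le i\le n$. For small $\eta$, Lemma 4 provides distinct positive eigenvalues $\tilde\lambda_i$ with orthonormal eigenvectors $\mathbf v_i$. Let $\ell_i$ be the Lagrange polynomials of the nodes $\tilde\lambda_i$, and put

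$$Z=\sum_i|\ell_i(0)|,\qquad\mu_i=\frac{|\ell_i(0)|}Z,\qquad\mathbf a=\sum_i\sqrt{\mu_i/\tilde\lambda_i}\ \mathbf v_i .$$

The polynomial $p$ with coefficient vector $\mathbf a$ has $\|p\|_w=1$. If $\Pi$ is the error polynomial after $n$ steps, then

$$1=\sum_i\ell_i(0)\Pi(\tilde\lambda_i)\le Z\Big(\sum_i\mu_i|\Pi(\tilde\lambda_i)|^2\Big)^{1/2}=Z\,\|p-p_n\|_w .$$

Thus $E_n(\rho)\ge1/Z$.

Let $C_n$ be the Chebyshev polynomial. The polynomial $C_n((1-\lambda)/c_*)$ takes the values $(-1)^i$ at the points $\lambda_i$, and $\ell_i(0)$ has the sign $(-1)^i$. As $\eta\to0$, therefore, $Z\to C_n(1/c_*)=\frac12(q_*^n+q_*^{-n})$. ■

**Corollary 1** *(a) As $\rho\to0$, we have $q_*\sim\frac\pi6\rho^2$. Hence the order $\rho^2$ of the convergence factor in (15) cannot be improved.*

*(b) Fix $0<\varepsilon<1$, and let $n(\rho,\varepsilon)$ be the least $n$ with $E_n(\rho)\le\varepsilon$. Then*

$$n(\rho,\varepsilon)\sim\frac{\operatorname{arcosh}(1/\varepsilon)}{\pi(1-\rho)}\qquad(\rho\to1).$$

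**Proof.** As $\rho\to0$, the maximum in the definition of $c_*$ tends to $1$, so $c_*\sim\frac\pi3\rho^2$. This gives (a).

For $\rho>\frac12$ we have $dc_*/d\rho=\pi\rho\sin\pi\rho$. Hence $1-c_*\sim\frac{\pi^2}2(1-\rho)^2$ and $\log(1/q_*)\sim\pi(1-\rho)$ as $\rho\to1$. By Theorem 1, $\log(1/q)$ has the same asymptotics. The two bounds in (16) are $1/\cosh(n\log q_*)$ and $1/\cosh(n\log q)$, and (b) follows. ■

A simple example now shows that, in this limit, other weights cannot improve the worst-case condition number.

**Corollary 2** *Let $M\ge1$ and $\frac12\le\rho<1$. There is a sampling set with $2\delta M=\rho$ on which every choice of real weights with a positive definite Toeplitz matrix has condition number at least $\tan^2(\pi\rho/2)$. The adaptive weights satisfy*

$$\operatorname{cond}T_w\le\frac{B(\rho)}{A(\rho)}=(1+o(1))\tan^2\frac{\pi\rho}2\qquad(\rho\to1),$$

*uniformly over all $M$ and all sampling sets with $2\delta M\le\rho$.*

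**Proof.** Take the points $\frac j{2M}\pm\frac{1-\rho}{4M}$ modulo $1$. Their gaps are $\frac\rho{2M}$ and $\frac{1-\rho}{2M}$. The polynomials $\cos2\pi Mt$ and $\sin2\pi Mt$ have equal $L^2$-norms. At every sampling point their moduli are $\sin(\pi\rho/2)$ and $\cos(\pi\rho/2)$, respectively. For any admissible weights the ratio of their Rayleigh quotients is therefore $\tan^2(\pi\rho/2)$.

The second assertion follows from Theorem 1, because $B(\rho)/A(\rho)$ and $\tan^2(\pi\rho/2)$ are both asymptotic to $\frac4{\pi^2}(1-\rho)^{-2}$. ■

**Remark:** Corollary 2 confirms an asymptotic, worst-case form of the optimality suggested in [7]. On an individual sampling set, optimized weights may do better; see [4, 13] for that problem. Theorem 2 concerns ACT only. It does not restrict preconditioned variants or direct Toeplitz solvers such as [3].

## 7 Numerical Values of the Bounds

The table compares the convergence factors. Its entries are rounded values of the formulas above, not results of simulations. By Theorem 2, no factor smaller than the one in the last column is valid for all degrees, sampling sets and numbers of steps.

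| $\rho$ | factor in (1) | factor from (2) | $q$, Theorem 1 | $q_*$, Theorem 2 |
|---|---|---|---|---|
| 0.25 | 0.250 | 0.230 | 0.055 | 0.034 |
| 0.50 | 0.500 | 0.470 | 0.219 | 0.163 |
| 0.75 | 0.750 | 0.724 | 0.505 | 0.456 |
| 0.90 | 0.900 | 0.887 | 0.745 | 0.735 |

For fixed $\rho$ the last two columns do not coincide, and we have not determined the exact worst-case factor between them.
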